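# Choosing Epsilon Equal to Zero: Perfect Endogenous Privacy from Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract:** An endogenous privacy guarantee compares a mechanism's output on the actual database with its outputs on the neighbors of that database. The strongest such guarantee, $\epsilon=\delta=0$, says that nobody could have changed the output at all. This work shows that it is available with high probability and no additional data. Every $(\epsilon,\delta)$-differentially private mechanism on $n$ records, with countable domain and range, can be replaced by a deterministic function of the same records and a public random seed. On each database, with probability at least $1-4\epsilon-4n^2\delta$, this function returns a sample from the original mechanism and is unchanged by every substitution of one record.

The seed can be removed when the domain $\mathcal X$ is finite, the records are i.i.d., and accuracy is a bounded score on test records. For one test record and a constant loss in score, an additional failure probability $\gamma$ costs $\tilde O(\gamma^{-2}(\log n+\log\log|\mathcal X|))$ additional records. Some tasks require $\Omega(\gamma^{-2}\log\log|\mathcal X|)$.

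These results address a question of Krehbiel about buying data from subjects with unbounded, sensitive privacy costs. No finite budget can always compensate such subjects for an accurate count, but with probability $1-O(\epsilon+n^2\delta)$ none of them needs compensation. Our constructions are not computationally efficient in general.

**Keywords:** differential privacy, data-dependent privacy, markets for privacy, algorithmic stability

## 1 Introduction

An agency that publishes a table would like to tell every respondent that the table would have been exactly the same whatever she had answered. This promise has no parameter to choose, and it satisfies a respondent no matter how much she values privacy. Differential privacy [11] cannot make it. That definition constrains all pairs of neighboring databases, so $\epsilon=\delta=0$ forces the output to ignore the data. The agency must instead pick a positive $\epsilon$, add noise, and perhaps pay respondents for what remains exposed.

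Krehbiel [17] introduced *endogenous* differential privacy as a basis for markets that select $\epsilon$. It compares only the actual database with its neighbors, using parameters that may depend on that database. Under this definition the agency's promise makes sense. It cannot be kept on every database, but it might be kept on the one that occurs.

Krehbiel's mechanisms use this freedom to vary the scale of the noise. Her paper closes by asking whether the definition alone can overcome the impossibility theorem of Ghosh and Roth [13] for buying data. We show that the freedom extends all the way to $\epsilon=\delta=0$, for essentially anything that approximate differential privacy can compute. The original $\epsilon$ reappears, up to a constant, as the probability that the promise fails.

### 1.1 Related Works

Ghosh and Roth [13] prove that an accurate, individually rational mechanism cannot make finite payments when privacy costs are unbounded and are themselves sensitive. Nissim, Vadhan and Xiao [20] extend this, for truthful mechanisms, to approximate and per-database measures of privacy loss. Their positive result restricts how costs are correlated with data, whereas ours allows a small probability of failure. Definitions equal or close to the endogenous one appear in [21, 22, 26]. Noiseless privacy [3] also studies deterministic mechanisms, but it relies on an observer's uncertainty about the other records. Whenever our guarantee holds, the observer may know those records.

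We know of three earlier routes to an output that no record can change.

1. One can apply correlated sampling [2, 15] to a *purely* private mechanism, as in padded decompositions built from exponential shifts [18].
2. One can do the same for an approximately private mechanism and take a union bound over all neighbors. This needs $\delta\ll 1/(n|\mathcal X|)$.
3. One can take a majority vote among runs of a replicable algorithm. Bun et al. [4] obtain replicable algorithms from approximately private ones at a nearly quadratic cost in samples, and show that this cost is necessary.

To estimate $d$ marginals, each route needs $\tilde\Omega(d)$ records [4, 23]. We need $\tilde O(\sqrt d)$.

Our first construction combines correlated sampling with the stable-subset argument of Kohli and Laskowski [16] and Ghazi et al. [12], who use that argument to obtain differential privacy. A recent preprint on private PAC learning [27] passes from approximate privacy to a bound on the total mass of the pointwise maximum of output distributions over a ball. That mass is the denominator in our Lemma 4.2, and the step is close in spirit to our Theorem 4.4.

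The number of random bits needed for privacy and replicability is studied in [6, 14]. To remove the bits altogether we use ideas of von Neumann [25] and Newman [19]. Our lower bound joins a martingale argument in the style of Cleve and Impagliazzo [8] to a topological argument of the kind used for list replicability [7, 9].

### 1.2 Overview

Call a deterministic mechanism *perfectly private at* $x$ if it gives the same output on $x$ and on all neighbors of $x$. For a simple example, round a count to a grid of width $k$ whose offset is random and public. The error is at most $k$. Except with probability $2/k$, the count is not at the edge of its cell, and the rounding is perfectly private. Our main result gives such a guarantee in general.

**Theorem 1.1** (Theorem 4.1, informal). Any $(\epsilon,\delta)$-differentially private mechanism on $n$ records can be simulated by a deterministic function of those records and a public seed. On each database, except with probability $4\epsilon+4n^2\delta$ over the seed, the simulation succeeds and is perfectly private.

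The difficulty is that all neighbors must agree at once, including those chosen after seeing the seed. For the Gaussian mechanism in high dimension, a substituted record aligned with the noise makes the observed output far less likely. Coupling the runs of that mechanism is therefore not enough. Our simulation in effect recognizes such a record and ignores it. The bound does not depend on the dimension or the domain, and its dependence on $\epsilon$ is optimal up to a constant.

When the records are a random sample, they can supply the seed themselves.

**Theorem 1.2** (Theorems 4.5 and 3.2, informal). Suppose the records are i.i.d. from an unknown distribution on a finite domain $\mathcal X$, and accuracy is an expected score in $[0,1]$ on one test record. Allow an additional small constant loss in score and an additional failure probability $\gamma$. Then the seed can be replaced by $\tilde O(\gamma^{-2}(\log n+\log\log|\mathcal X|))$ extra records. Some tasks require $\Omega(\gamma^{-2}\log\log|\mathcal X|)$ records.

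The result is one fixed mechanism with no noise. For instance, $d$ marginals can be estimated to constant accuracy in this way from $\tilde O(\sqrt d)$ samples (Corollary 4.9). On infinite domains we characterize the classes that such mechanisms can PAC learn (Theorem 4.10).

Krehbiel's question then has a two-part answer. Endogenous privacy does not allow a market with a finite budget to count accurately and be individually rational on every input (Theorem 3.1). It does allow individual rationality for all subjects at once with high probability, with no payments (Corollary 4.8). For counting, the two bounds on the failure probability match up to a constant.

Our mechanisms promise nothing when the failure event occurs. With a public seed, the worst-case guarantee is $(0,\gamma)$-differential privacy, where $\gamma$ is the failure probability. Thus the tradeoff between privacy and accuracy remains, but an endogenous $\epsilon$ no longer measures it.

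## 2 Preliminaries

Records lie in a countable set $\mathcal X$ and outputs in a countable set $\mathcal Y$. Real-valued outputs can be rounded. The distance between $x,x'\in\mathcal X^n$ is the number of positions in which they differ, and neighbors are at distance one. We write $\mathcal A(x)(y)$ for the probability that mechanism $\mathcal A$ outputs $y$ on $x$.

**Definition 2.1.** A mechanism $\mathcal A$ is *$(\epsilon,\delta)$-private at $x$* if for every neighbor $x'$ and every event $E$,

$$
\begin{aligned}
\Pr[\mathcal A(x)\in E]&\le e^{\epsilon}\Pr[\mathcal A(x')\in E]+\delta,\\
\Pr[\mathcal A(x')\in E]&\le e^{\epsilon}\Pr[\mathcal A(x)\in E]+\delta .
\end{aligned}\tag{1}
$$

It is *perfectly private at $x$* if this holds with $\epsilon=\delta=0$. It is *$(\epsilon,\delta)$-differentially private* if it is $(\epsilon,\delta)$-private at every $x$. It is *endogenously private* [17] if it is private at every $x$ with any parameters that it may select on $x$.

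We allow $\epsilon=\infty$, meaning no guarantee. A deterministic mechanism is then endogenously private if it selects $\epsilon=0$ where it is perfectly private and $\epsilon=\infty$ elsewhere.

A *seeded mechanism* is a random function $F:\mathcal X^n\to\mathcal Y$ drawn independently of the database. Privacy statements about $F$ refer to the deterministic function that was drawn, so the seed may be public. A function is *$r$-stable at $x$* if it is constant on the ball of radius $r$ around $x$. Being $1$-stable at $x$ is the same as being perfectly private at $x$.

We use two standard facts. If $\mathcal A$ is $(\epsilon,\delta)$-differentially private and $x,x'$ are within distance $k$, then

$$\sum_y\big(\mathcal A(x)(y)-e^{k\epsilon}\mathcal A(x')(y)\big)^+\le k e^{k\epsilon}\delta, \tag{2}$$

and for $k=1$ the right side can be replaced by $\delta$. Also, for every $p\in[0,1]$ and $1\le j\le t/2$,

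$$\Pr[\mathrm{Bin}(t,p)=j]\le 1/\sqrt j. \tag{3}$$

The second fact follows from Stirling's formula at the maximizer $p=j/t$.

## 3 Lower Bounds for Perfect Privacy

This section shows that some probability of failure is unavoidable, and that more is unavoidable without a seed. Section 4 nearly matches both bounds.

### 3.1 A Model for Buying Data

We use the pay-for-data case of the market in [17], and we let the mechanism be drawn at random before the market opens.

**Model 1** Data Market

1. A mechanism $\mathcal M$ is drawn from a fixed distribution and announced. The input does not depend on the draw.
2. Subject $i$ has a verified record $x_i$ and reports a cost $v_i\ge0$ per unit of privacy loss.
3. $\mathcal M$ internally selects $\epsilon_1,\dots,\epsilon_n\in[0,\infty]$ and pays $\pi_i$ to subject $i$.
4. $\mathcal M$ publishes a statistic and the total payment.
5. A subject with true cost $v_i^*$ has utility $\pi_i-v_i^*\epsilon_i$, where $0\cdot\infty=0$.

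Every $\mathcal M$ that can be drawn must be endogenously private, with a fixed second parameter $\delta_0$. That is, if $\mathcal M$ can select $\epsilon_i$ on $(x,v)$, then (1) holds with $(\epsilon_i,\delta_0)$ for every change to $(x_i,v_i)$. A run is *individually rational* if $\pi_i\ge v_i\epsilon_i$ for all $i$.

The next bound adapts the hybrid arguments of [13, 20]. It does not assume truthfulness.

**Theorem 3.1.** Let $\mathcal X=\{0,1\}$, and let $k\ge0$ be an integer with $2k+1\le n$. Suppose a market in Model 1 never pays more than some finite $B$ in total. Suppose also that on every input it is individually rational with probability at least $1-\gamma$, and publishes $\sum x_i$ to within $k$ with probability at least $2/3$. Then $\gamma+\delta_0\ge 1/(6k+3)$.

*Proof.* Set every $v_i=H$ and fix $x$. An individually rational run has all $\epsilon_i\le B/H$. So with probability at least $1-\gamma$, the drawn mechanism is $(B/H,\delta_0)$-private at $(x,v)$.

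Averaging over the draw, a change to one bit moves the published statistic by at most $\gamma+\delta_0+e^{B/H}-1$ in total variation. Accuracy requires a total variation of at least $1/3$ between databases with counts $0$ and $2k+1$. These databases are $2k+1$ changes apart. Let $H\to\infty$. □

### 3.2 A Lower Bound Without a Seed

Consider the following task. Records lie in $\{0,1\}^d$ and are drawn from the product distribution $P_q$ with mean vector $q\in[0,1]^d$, where $\sum_i q_i\le d/100$. The mechanism outputs an index $i$ and scores $1-z_i$ on a fresh record $z$. A uniformly random index has expected score at least $0.99$ and uses no data. Deterministic mechanisms need much more.

**Theorem 3.2.** Let $0<\gamma\le1/4$. Suppose that for every such $q$, a deterministic $f$ on $n$ i.i.d. records has expected score at least $0.9$ and is perfectly private at its input with probability at least $1-\gamma$. Then

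$$n\ge\frac{\ln d-8}{32\gamma^2}.$$

Here $\ln d=\Theta(\log\log|\mathcal X|)$. The proof shows first that some good output must be fairly likely, and then that this cannot hold for all $q$ at once. The first step uses the following isoperimetric inequality, proved in Appendix A. Write $U^+$ for the set of databases within distance one of $U$.

**Lemma 3.3.** Let $\mu=P^n$ for a distribution $P$ on $\mathcal X$, and let $0<\theta\le1$. If $\mu(U)>0$ and $\mu(U^+)\le(1+\theta/2)\mu(U)$, then $\mu(U)\ge\exp(-2n\theta^2-2)$.

*Proof of Theorem 3.2.* Fix $q$ and let $\mu=P_q^n$. Let $U_i$ be the set of databases at which $f$ is perfectly private and outputs $i$. Since $U_i^+\subseteq f^{-1}(i)$,

$$\sum_i\big(\mu(U_i^+)-\mu(U_i)\big)\le\gamma .$$

By Markov's inequality, $q_{f(x)}<1/2$ with probability at least $0.8$. Hence the sets $U_i$ with $q_i<1/2$ have total measure at least $0.8-\gamma\ge1/2$. One of them therefore has positive measure and satisfies $\mu(U_i^+)\le(1+2\gamma)\mu(U_i)$. Apply Lemma 3.3 with $\theta=4\gamma$. For every $q$ we obtain an index $i$ with $q_i<1/2$ and

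$$\Pr_{x\sim P_q^n}[f(x)=i]\ge\rho:=\exp(-32n\gamma^2-2).$$

Now define

$$u_i(q)=(1-q_i)\Big(\Pr_{x\sim P_q^n}[f(x)=i]-\rho/2\Big)^+ .$$

The vector $u(q)$ is continuous in $q$, is never zero, and has at most $L=2/\rho$ nonzero entries. Let $W(q)$ be its normalization to a probability vector.

Suppose $L\le d/100$. For a probability vector $w$ on $[d]$, put $q_i(w)=\min(1,Lw_i)$. This is an admissible mean vector. By Brouwer's theorem, some $w$ satisfies $w=W(q(w))$. This $w$ has at most $L$ nonzero entries, so some $w_i\ge1/L$. Then $q_i(w)=1$, which forces $w_i=0$, a contradiction.

Thus $L>d/100$, that is, $32n\gamma^2+2>\ln(d/200)$. □

## 4 Perfectly Private Mechanisms

### 4.1 Removing $\epsilon$ and $\delta$

Fix a blank symbol $\bot$, which for now is any element of $\mathcal X$. For $R\subseteq[n]$, let $x^R$ be $x$ with the records in $R$ replaced by $\bot$.

**Mechanism 2** Perfect Privacy from a Public Seed

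*Parameters:* a mechanism $\mathcal A$ and a radius $r\ge1$.
*Seed:* independent unit exponential variables $(E_y)_{y\in\mathcal Y}$.
*Input:* $x\in\mathcal X^n$.

1. For any database $w$, define $f(w)=\arg\min_y E_y/\mathcal A(w)(y)$.
2. Call $R\subseteq[n]$ *settled* if $|R|\le r$ and $f(x^{R\cup R'})=f(x^R)$ for all $R'$ with $|R'|\le r$.
3. If some $R$ is settled, output $F(x)=f(x^R)$. Otherwise output $F(x)=f(x)$.

**Theorem 4.1.** Let $\mathcal A$ be $(\epsilon,\delta)$-differentially private on $\mathcal X^n$. For every $x$, the value $f(x)$ has the distribution of $\mathcal A(x)$, and

$$\Pr\big[F(x')=f(x)\text{ for all }x'\text{ within distance }r\text{ of }x\big]\ge 1-4r\epsilon-4rn^{2r}\delta .$$

In particular, for $r=1$ and $\gamma_0=4\epsilon+4n^2\delta$, the function $F$ is perfectly private at $x$ with probability at least $1-\gamma_0$. The distribution of $F(x)$ is within total variation $\gamma_0$ of that of $\mathcal A(x)$.

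The theorem follows from two lemmas. The first makes any small family of similar distributions produce one common sample. The second reduces the possibly infinite family of substitutions to the small family of erasures.

**Lemma 4.2** (Correlated sampling [2, 15]). For a distribution $p$ on $\mathcal Y$, the minimizer of $E_y/p(y)$ has distribution $p$. For finitely many distributions $p_j$, their minimizers all coincide with probability at least

$$\frac{\sum_y\min_j p_j(y)}{\sum_y\max_j p_j(y)} .$$

*Proof.* Let $l=\min_j p_j$ and $u=\max_j p_j$, and fix $y$ with $l(y)>0$. Every minimizer equals $y$ if $E_z>E_y\,u(z)/l(y)$ for all $z\ne y$. Integrating over $E_y$, this event has probability

$$\frac{l(y)}{l(y)+\sum_{z\ne y}u(z)}\ge\frac{l(y)}{\sum_z u(z)} .$$

Sum over $y$. For a single distribution the displayed probability is $p(y)$, which also shows that a unique minimizer exists almost surely. □

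**Lemma 4.3** (Erasures suffice). For any function $f$, Step 3 does not depend on which settled set is used. If $f(x^R)=f(x)$ for all $|R|\le2r$, then $F(x')=f(x)$ for every $x'$ within distance $r$ of $x$.

*Proof.* If $R_1$ and $R_2$ are both settled, then $f(x^{R_1})=f(x^{R_1\cup R_2})=f(x^{R_2})$.

For the second claim, let $D$ be the set of positions where $x'$ differs from $x$. For $|R'|\le r$ we have $(x')^{D\cup R'}=x^{D\cup R'}$, and $f$ maps this database to $f(x)$. So $D$ is settled for $x'$, and $F(x')=f(x)$. □

*Proof of Theorem 4.1.* Put $k=2r$, $\lambda=e^{k\epsilon}$ and $\zeta=kn^k\delta$. For $|R|\le k$ let $p_R=\mathcal A(x^R)$, and write $p=p_\emptyset$. Pointwise,

$$\max_R p_R\le\lambda p+\sum_{R\ne\emptyset}(p_R-\lambda p)^+,\qquad \min_R p_R\ge\frac p\lambda-\frac1\lambda\sum_{R\ne\emptyset}(p-\lambda p_R)^+ .$$

There are at most $n^k$ nonempty sets $R$. By (2), the maximum has total mass at most $\lambda(1+\zeta)$, and the minimum has total mass at least $1/\lambda-\zeta$. By Lemma 4.2, all the values $f(x^R)$ coincide with probability at least

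$$\frac{1/\lambda-\zeta}{\lambda(1+\zeta)}\ge\lambda^{-2}-2\zeta\ge1-4r\epsilon-4rn^{2r}\delta .$$

Apply Lemma 4.3. □

The term $r\epsilon$ is necessary. If a seeded mechanism is $r$-stable at each database with probability $1-\gamma$, then $r$ changes move its output by at most $\gamma$ in total variation. Counting to within $k$, for $r\le k<n/2$, therefore requires $\gamma=\Omega(r/k)$. Geometric noise achieves that accuracy with $\epsilon=O(1/k)$ and $\delta=0$.

### 4.2 Larger $\delta$ and Larger Coalitions

Theorem 4.1 needs $\delta\ll n^{-2r}$. With more records, $\delta\ll1/n$ suffices for every $r$.

**Theorem 4.4.** Let $\mathcal A$ be $(\epsilon,\delta)$-differentially private on $\mathcal X^n$, and let $N>6rn$. Let $\mathcal B$ run $\mathcal A$ on a uniformly random ordered $n$-tuple of distinct positions of $x\in\mathcal X^N$. There are seeded mechanisms $f$ and $F$, sharing a seed, such that for every $x$ the value $f(x)$ has the distribution of $\mathcal B(x)$ and

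$$\Pr\big[F(x')=f(x)\text{ for all }x'\text{ within distance }r\text{ of }x\big]\ge1-n\delta-6re^\epsilon n/N .$$

*Proof.* Let $\bot$ now be a new symbol, and let $\mathcal B$ sample only nonblank positions. Apply Mechanism 2 to $\mathcal B$. For $|R|\le2r$ put $p_R=\mathcal B(x^R)$. If $S$ is a random $n$-tuple of distinct positions in $[N]$, then

$$p_R(y)=\mathrm E[\mathcal A(x_S)(y)\mid S\cap R=\emptyset].$$

Hence $p_R\le p_\emptyset/(1-2rn/N)$ for every $R$.

For a lower bound, let $x_S^{(j)}$ be $x_S$ with its $j$th entry replaced by one fixed record of $\mathcal X$. Define

$$a_S(y)=\min\Big\{\mathcal A(x_S)(y),\ e^\epsilon\min_j\mathcal A(x_S^{(j)})(y)\Big\},\qquad b_j(y)=\mathrm E\,\mathcal A(x_S^{(j)})(y).$$

Privacy gives $\sum_y a_S(y)\ge1-n\delta$. The database $x_S^{(j)}$ depends only on the entries of $S$ other than $S_j$. Given those entries, $S_j=i$ has probability at most $1/(N-n+1)\le2/N$. Thus for every position $i$,

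$$\mathrm E\big[a_S(y)\mathbf 1[i\in S]\big]\le\frac{2e^\epsilon}{N}\sum_{j=1}^n b_j(y).$$

It follows that, for every $R$ with $|R|\le2r$,

$$p_R(y)\ge\mathrm E\big[a_S(y)\mathbf 1[S\cap R=\emptyset]\big]\ge\mathrm E\,a_S(y)-\frac{4re^\epsilon}{N}\sum_j b_j(y).$$

The right side does not depend on $R$, and its total mass is at least $1-n\delta-4re^\epsilon n/N$. Lemmas 4.2 and 4.3 finish the proof. □

In the other direction, the classical test for distance to instability [10, 24] turns $r$-stability with $r=O(\log(1/\delta)/\epsilon)$ back into $(\epsilon,\delta)$-differential privacy.

### 4.3 Removing the Seed

We now assume that records are i.i.d. from an unknown $P$. A *score* is a function $\sigma:\mathcal Y\times\mathcal X^m\to[0,1]$. The expected score of a mechanism is the mean of $\sigma(y,z)$, where $y$ is its output and $z\sim P^m$ is independent of $y$. Prediction accuracy is an example with $m=1$.

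**Theorem 4.5.** Let $\mathcal X$ be finite, let $\mathcal A$ be $(\epsilon,\delta)$-differentially private on $\mathcal X^n$, and let $\sigma$ be a score with $m\ge1$ test records. For $0<\gamma\le\eta\le1/4$, put

$$\gamma_0=4\epsilon+4n^2\delta,\qquad s=\ln\frac{(n+m)\ln(2|\mathcal X|)}{\gamma}.$$

There is a deterministic mechanism on

$$n+O\!\left(\frac{m\,s\ln(s/\gamma)}{\eta\gamma^2}\right)$$

records with the following properties for every $P$.

- It is perfectly private at its input with probability at least $1-\gamma_0-O(\gamma)$.
- Its expected score is at least that of $\mathcal A$ minus $\gamma_0+O(\eta)$.

All implied constants are absolute.

For the task of Theorem 3.2, with $d\ge1/\gamma$ and small constant $\eta$, this uses $O(\gamma^{-2}\ln d\cdot\ln(\gamma^{-1}\ln d))$ records. The lower bound is therefore matched up to the last logarithm.

The seed must be read from the data in a way that no record can influence. We first build a label for random bit strings that is usually stable and rarely takes any particular value (Lemma 4.6). We then attach one seed to each label (Lemma 4.7). Finally we extract the bits from the records, treating separately the distributions that have too little randomness. Throughout, $K=\lceil16s/\gamma^2\rceil$ and $b$ is uniform on $\{\pm1\}^K$.

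**Lemma 4.6** (Stable labels). There are a function $h:\{\pm1\}^K\to\{\pm1\}^K$ and a set $G\subseteq\{\pm1\}^K$ such that $h$ is $1$-stable at every point of $G$, $\Pr[b\notin G]\le13\gamma$, and

$$w_c:=\Pr[b\in G,\ h(b)=c]\le e^{-2s}\quad\text{for all }c .$$

*Proof.* Consider randomized response, which keeps each bit with probability $(1+\gamma)/2$ and flips it otherwise. It is $(3\gamma,0)$-differentially private. By Hoeffding's inequality, its output $c$ satisfies $\langle b,c\rangle\ge\gamma K/2$ except with probability $e^{-\gamma^2K/8}\le e^{-2s}\le\gamma$.

Apply Theorem 4.1 with $r=1$ and average over $b$. Some seed yields a function $h$ for which

$$G=\{b: h\text{ is 1-stable at }b\text{ and }\langle b,h(b)\rangle\ge\gamma K/2\}$$

has probability at least $1-13\gamma$. For each fixed $c$, Hoeffding's inequality again gives $\Pr[\langle b,c\rangle\ge\gamma K/2]\le e^{-2s}$. □

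**Lemma 4.7** (One seed per label). There are functions $F_c:\mathcal X^n\to\mathcal Y$ such that for all $x\in\mathcal X^n$ and $z\in\mathcal X^m$,

$$
\begin{aligned}
\sum_c w_c\,\mathbf 1[F_c\text{ is not 1-stable at }x]&\le\gamma_0+\gamma,\\
\sum_c w_c\,\sigma(F_c(x),z)&\ge\mathrm E\,\sigma(\mathcal A(x),z)-\gamma_0-14\gamma .
\end{aligned}
$$

*Proof.* Draw the $F_c$ independently from Mechanism 2 with $r=1$. By Theorem 4.1 and $1-13\gamma\le\sum_c w_c\le1$, both inequalities hold in expectation with $\gamma$ to spare.

Put $\Lambda=(n+m)\ln(2|\mathcal X|)>1$. Then $\sum_c w_c^2\le e^{-2s}=\gamma^2/\Lambda^2$. By Hoeffding's inequality, each inequality fails with probability at most $e^{-2\Lambda^2}$. There are at most $e^{\Lambda}$ inequalities, so some draw satisfies all of them. □

Fix an ordering of $\mathcal X$, and set

$$\kappa_0=\eta/m,\qquad \ell=\lceil4\ln(K/\gamma)/\kappa_0\rceil,\qquad \tau=\lceil\gamma^{-2}\rceil,\qquad t=\lceil2\tau/\kappa_0\rceil .$$

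For each $a\in\mathcal X$, choose an output $y_a$ that maximizes $\sigma(\cdot,(a,\dots,a))$ to within $\gamma$.

**Mechanism 3** Perfect Privacy Without a Seed

*Input:* three groups of records. The first is $x\in\mathcal X^n$. The second consists of $K$ blocks of $\ell$ pairs. The third consists of $t$ pairs.

1. Let $D$ be the number of unequal pairs in the third group.
2. If $D<\tau$, output $y_a$, where $a$ is the most frequent record of the third group (ties are broken by the ordering).
3. Otherwise, for each block $j$, set $\hat b_j=-1$ if the block has an unequal pair and the first such pair is decreasing. Set $\hat b_j=1$ in all other cases.
4. Output $F_{h(\hat b)}(x)$.

*Proof of Theorem 4.5.* The mechanism uses $n+2K\ell+2t$ records, as claimed. Let $\kappa=1-\sum_aP(a)^2$ be the probability that a pair is unequal, so that $D\sim\mathrm{Bin}(t,\kappa)$.

*Choice of branch.* One substitution changes $D$ by at most one. Every neighbor therefore takes the same branch unless $D\in\{\tau-1,\tau\}$. By (3), this exception has probability $O(\gamma)$.

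If $\kappa>\kappa_0$, then $\mathrm E D\ge2\tau$. If $\kappa<\kappa_0/4$, then $\mathrm E D\le\tau/2+1/16$. By Chebyshev's inequality, except with probability $O(1/\tau)=O(\gamma)$, the first branch is taken only if $\kappa\le\kappa_0$ and the second only if $\kappa\ge\kappa_0/4$.

*First branch, with $\kappa\le\kappa_0$.* Some record $a$ has $P(a)\ge1-\kappa\ge3/4$. Except with probability $O(1/t)$, it occurs at least $t+2$ times among the $2t$ records of the third group. It is then the strict majority of that group for the input and for all neighbors, so the output $y_a$ is stable.

The test sample equals $(a,\dots,a)$ with probability at least $1-m\kappa\ge1-\eta$. Hence the expected score of $y_a$ is within $\gamma+2\eta$ of that of the best output, and in particular is at least that of $\mathcal A$ minus $\gamma+2\eta$.

*Second branch, with $\kappa\ge\kappa_0/4$.* The first two groups are independent of the choice of branch. Except with probability $Ke^{-\kappa\ell}\le\gamma$, every block contains an unequal pair. Conditioned on this event, $\hat b$ is uniform by symmetry. So $\hat b$ is within total variation $\gamma$ of uniform, and it is independent of $x$.

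A substitution in the second group changes at most one bit of $\hat b$. The output is therefore stable whenever $\hat b\in G$ and $F_{h(\hat b)}$ is $1$-stable at $x$. By Lemmas 4.6 and 4.7, this fails with probability at most $\gamma_0+15\gamma$. By Lemma 4.7, the expected score in this branch is at least that of $\mathcal A$ minus $\gamma_0+15\gamma$.

Adding the exceptional probabilities proves both claims. □

### 4.4 Consequences for Markets and Learning

**Corollary 4.8** (Buying data). For every $(\epsilon,\delta)$-differentially private $\mathcal A$ on $n$ records, there is a market in Model 1 with $\delta_0=0$ that is truthful and makes no payments. On every input $(x,v)$, it is individually rational with probability at least $1-\gamma_0$, and its statistic is within total variation $\gamma_0$ of $\mathcal A(x)$. Here $\gamma_0=4\epsilon+4n^2\delta$.

For counting to within $k$ with probability $2/3$, where $60\le k<n/2$, the smallest failure probability of any market with a finite budget and $\delta_0=0$ is $\Theta(1/k)$.

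*Proof.* Draw $F$ from Mechanism 2 with $r=1$, and publish $F(x)$. Select every $\epsilon_i=0$ if $F$ is $1$-stable at $x$, and every $\epsilon_i=\infty$ otherwise. Reports affect nothing, so the market is truthful and reveals nothing about them. The first claim now follows from Theorem 4.1.

For counting, two-sided geometric noise with $\epsilon=3/k$ exceeds $k$ in magnitude with probability at most $0.1$. Since $\gamma_0=12/k\le0.2$, the market is accurate with probability at least $0.7$. Theorem 3.1 gives the lower bound. □

Under the hypotheses of Theorem 4.5, Mechanism 3 gives the corresponding market with no initial draw. The probability is then over the sampled records, and the costs may depend on those records arbitrarily.

**Corollary 4.9** (Marginals). Fix $\alpha\in(0,1)$. There is a deterministic mechanism on $\tilde O(\sqrt d)$ i.i.d. records from $\{0,1\}^d$ that, for every $P$ and with probability at least $0.9$, is perfectly private at its input and estimates all $d$ means to within $\alpha$.

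*Proof.* Take the rounded Gaussian mechanism with $\epsilon=10^{-3}$ and $\delta=10^{-3}/n^2$. With $n=\tilde O(\sqrt d)$, it estimates all means to within $\alpha/4$ with probability $0.999$. The empirical mean $\bar z$ of $m=O(\log d)$ test records has the same accuracy.

Apply Theorem 4.5 with $\sigma(y,z)=\mathbf 1[\|y-\bar z\|_\infty\le\alpha/2]$ and a small constant $\gamma=\eta$. It adds $\mathrm{polylog}(d)$ records and gives expected score and probability of perfect privacy both at least $0.98$. A score of one with an accurate test mean implies error at most $3\alpha/4$. □

Theorem 3.2 shows that the seed cannot always be removed at a cost independent of the domain. For PAC learning on an infinite domain there is nonetheless an exact qualitative answer, proved in Appendix B.

**Theorem 4.10.** A class of Boolean functions on a countable domain has finite Littlestone dimension if and only if the following holds. For all $\alpha,\gamma\in(0,1/2)$, some deterministic learner with a finite sample size satisfies, for every realizable distribution and with probability at least $1-\gamma$, both that it is perfectly private at its sample and that its output has error at most $\alpha$.

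## 5 Open Questions

Mechanism 2 with $r=1$ evaluates $f$ at only $O(n^2)$ databases, but each evaluation may take time exponential in the dimension of the output. Mechanism 3 also relies on a probabilistic existence argument. We do not know whether the $\tilde O(\sqrt d)$ bound for marginals can be reached in polynomial time, even with a public seed. A logarithmic factor also separates Theorems 3.2 and 4.5.

A market that prices only the selected $\epsilon$ can be offered $\epsilon=0$ with high probability, at almost no cost in accuracy. The quantity that actually trades against accuracy is then the probability of failure. It would be interesting to design markets that elicit preferences over this probability directly.

## A Proof of the Isoperimetric Inequality

*Proof of Lemma 3.3.* Put $a=\mu(U)$. For any prefix $u_1,\dots,u_t$, let $M(u_1,\dots,u_t)$ be the probability that completing it with independent draws from $P$ gives a point of $U$. For $x\sim\mu$, the sequence $M_t=M(x_1,\dots,x_t)$ is a martingale with $M_0=a$ and $M_n=\mathbf 1[x\in U]$. Let

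$$S_t=\sup_u M(x_1,\dots,x_{t-1},u)\ge M_{t-1}.$$

Call step $t$ a *rise* if $S_t>(1+\theta)M_{t-1}$. This is determined before $x_t$ is drawn. Call it a *drop* if it is not a rise and $M_t<(1-\theta)M_{t-1}$. Let $\tau$ be the first rise or drop, with $\tau=\infty$ if there is none.

*Rises and drops enlarge the neighborhood.* If $\tau\le n$, replace $x_\tau$ by a value that comes arbitrarily close to attaining $S_\tau$. Whenever the resulting database lies in $U$, the original lies in $U^+$. Thus

$$\mu(U^+)\ge\mathrm E[S_\tau;\tau\le n]+\mathrm E[M_n;\tau=\infty].$$

By optional stopping, $a$ equals the same expression with $M_\tau$ in place of $S_\tau$. Therefore

$$\frac{\theta a}{2}\ge\mathrm E[S_\tau-M_\tau;\tau\le n]\ge\theta\,\mathrm E[M_{\tau-1};\tau\text{ is a rise}]+\Delta, \tag{4}$$

where $\Delta=\mathrm E[M_{\tau-1}-M_\tau;\ \tau\text{ is a drop}]$. For the first term we used that the event "$\tau=t$ and $t$ is a rise" is determined by $x_1,\dots,x_{t-1}$.

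*Half of $U$ is reached without either.* Define $T=\tau-1$ if $\tau$ is a rise, $T=\tau$ if it is a drop, and $T=n$ if $\tau=\infty$. This is a stopping time, so $\mathrm E M_T=a$. At a drop, $M_\tau\le(M_{\tau-1}-M_\tau)/\theta$. So (4) gives $\mathrm E[M_T;\tau\le n]\le a/2$, and hence

$$\Pr[x\in U,\ \tau=\infty]\ge a/2 .$$

*The stopped martingale gains little entropy.* Let $\varphi(z)=z\ln(z/a)$, with $\varphi(0)=0$. Since $\varphi\ge-a/e$ and $\varphi(1)=\ln(1/a)$,

$$\mathrm E\,\varphi(M_T)\ge\frac a2\ln\frac1a-\frac ae .$$

Condition on a prefix of length $t-1$ for which $t\le T$. If $M_{t-1}=0$, the step contributes nothing. Otherwise the ratio $\xi=M_t/M_{t-1}$ has mean one and lies in $[0,1+\theta]$. The expected increase of $\varphi$ is

$$M_{t-1}\mathrm E[\xi\ln\xi]\le M_{t-1}\mathrm E[(\xi-1)^2]\le M_{t-1}\big(\theta^2+\mathrm E[1-\xi;\ \xi<1-\theta]\big).$$

Sum over $t$, using $\varphi(a)=0$ and (4). This gives

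$$\mathrm E\,\varphi(M_T)\le n\theta^2a+\Delta\le n\theta^2a+a/2 .$$

Comparing the two bounds, $\ln(1/a)\le2n\theta^2+1+2/e\le2n\theta^2+2$. □

## B Proof of the Learning Characterization

Call a class *globally stable* if for every $\alpha>0$ there are a sample size, a number $\rho>0$ and a randomized learner with the following property. Under each realizable distribution, some single hypothesis of error at most $\alpha$ is output with probability at least $\rho$.

Bun, Livni and Moran [5] prove that finite Littlestone dimension implies global stability, and that global stability implies learnability with approximate differential privacy. Alon et al. [1] prove that private learnability implies finite Littlestone dimension. It therefore suffices to show that the condition in Theorem 4.10 is equivalent to global stability.

*Perfect privacy implies global stability.* Take the deterministic learner for $\gamma=1/4$, with sample size $n$, and let $\mu$ be the law of its sample. For each hypothesis $y$ of error at most $\alpha$, let $U_y$ be the set of samples at which the learner is perfectly private and outputs $y$.

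The sets $U_y$ have total measure at least $3/4$, and the sets $U_y^+$ are disjoint. Some $U_y$ of positive measure therefore satisfies $\mu(U_y^+)\le\frac43\mu(U_y)$. Lemma 3.3 with $\theta=1$ gives $\mu(U_y)\ge e^{-2n-2}$.

*Global stability implies perfect privacy.* Take a globally stable learner $\mathcal A$ for error $\alpha/4$, and put $p=\rho/2$. For a sample $x$, the list

$$\Gamma(x)=\{y:\mathcal A(x)(y)\ge p\}$$

is a deterministic function of $x$ and has at most $1/p$ members. Under each realizable distribution, some $y^*$ of error at most $\alpha/4$ lies in $\Gamma(x)$ with probability at least $p$. Only countably many hypotheses appear in any list, and we fix an enumeration of them.

Draw $k$ independent samples, and let $c_y$ be the number of their lists that contain $y$. Then $c_y\sim\mathrm{Bin}(k,\pi_y)$, where $\sum_y\pi_y\le1/p$. Put $\tau=\lceil pk/2\rceil$ and $C=\{y:c_y\ge\tau\}$, so that $|C|\le2/p^2$. No single substitution changes $C$ unless some $c_y\in\{\tau-1,\tau\}$. For large $k$, we bound the probability of this event in two parts.

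- At most $4/p^2$ hypotheses have $\pi_y\ge p/4$. By (3), each contributes $O(1/\sqrt{pk})$.
- Every other hypothesis contributes $O(\pi_y/(p^2k))$ by Chebyshev's inequality, for a total of $O(1/(p^3k))$.

Chebyshev's inequality also shows that $y^*\in C$ except with probability $O(1/(pk))$.

Now draw $k$ fresh examples. Output the first member of $C$ that makes fewer than $\tau'=\lceil\alpha k/2\rceil$ mistakes on them, or a fixed hypothesis if there is none. By (3), some member makes $\tau'-1$ or $\tau'$ mistakes with probability only $O(|C|/\sqrt{\alpha k})$. Outside that event, no substitution among the fresh examples changes the output. By Chebyshev's inequality, except with probability $O(|C|/(\alpha k))$, the hypothesis $y^*$ passes the test and every member of $C$ with error above $\alpha$ fails it.

All these bounds are uniform over realizable distributions and tend to zero as $k$ grows. For large $k$ their sum is at most $\gamma$. □
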